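# Active Learning for Decision Trees with Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels are needed to learn a $(1+\epsilon)$-approximate decision tree on a grid of $n$ arbitrarily labeled points, when trees have depth at most $d$ and no path tests a feature twice. For fixed depth and dimension, and failure probability $\delta$, the answer on all sufficiently large grids is
$$\Theta\big((\ln^d n+\epsilon^{-2})\ln(1/\delta)\big).$$
The bound of Soltani Moakhar et al. (2026) was roughly $\ln^{2d+2}n+\epsilon^{-2}\ln^{2d}n$. Our algorithm outputs a tree in the class and does not know the optimal error. The lower bound holds even for algorithms that may output any classifier. In arbitrary dimension $D$, the two bounds differ only by a factor $\ln D$ in the first term and by constants depending on $d$. The main tool is a **localization theorem**: polylogarithmically many queries determine an optimal tree everywhere outside a set whose size is proportional to the optimal error.

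## 1 Introduction

An active learner sees unlabeled data and pays for each label it requests. A multiplicative guarantee asks it to come within a factor $1+\epsilon$ of the best error in a class, however small that error is. Soltani Moakhar, Laoaron, Ghahremani, Banihashem and Hajiaghayi (2026) showed that decision trees on a grid admit such a guarantee with polylogarithmically many labels. This paper finds the optimal rate in their model.

The dataset is $X=[w]^D$, where $w\ge2$ and $n=w^D$. Its labels $y:X\to\{0,1\}$ are arbitrary. The class $H$ consists of the threshold decision trees of depth at most $d$, where $1\le d\le D$, in which no root-to-leaf path tests a coordinate twice. Write $\mathrm{err}(h)$ for the *number* of points that $h$ misclassifies. Fix an optimal tree $h^*\in H$ and put $\mathrm{OPT}=\mathrm{err}(h^*)$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

The main theorem of Soltani Moakhar et al. (their Corollary 1.3) reaches error $(1+\epsilon)\mathrm{OPT}$ with probability $1-\delta$ using
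$$O\Big(\ln^{2d+2}n\,\big(2^dd(d+\ln D)+\ln\tfrac1\delta\big)+\frac{\ln^{2d}n}{\epsilon^2}\big(2^d(d+D)\ln\tfrac{\ln^dn}{\epsilon}+\ln\tfrac1\delta\big)\Big)\tag{1}$$
queries. It rests on the disagreement coefficient $\theta$, which they place between orders $\ln^{d-1}n$ and $\ln^dn$. We first observe that the lower exponent is the right one.

**Theorem 1.1.** *The disagreement coefficient of $H$ satisfies $\theta\le4^d\binom Dd(1+\ln w)^{d-1}$.*

Even with this bound, an algorithm that samples the whole disagreement region pays $\theta/\epsilon^2$. Our second result shows that a much smaller region suffices, and that it is cheap to find.

**Theorem 1.2 (Localization).** *Given any $f\in H$, Algorithm 2 makes $2^{O(d^2)}\ln^dn\,\ln(D/\delta)$ non-adaptive queries and returns a set $K\subseteq X$. With probability at least $1-\delta$, the trees $f$ and $h^*$ agree outside $K$, and $|K|\le2^{O(d^2)}\,\mathrm{err}(f)$.*

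We also show how to find a tree with error $2^{O(d)}\mathrm{OPT}$ at the same cost. Together these give the main result.

**Theorem 1.3 (Main theorem).** *For every labeling, with probability at least $1-\delta$, Algorithm 3 returns a tree $h\in H$ with $\mathrm{err}(h)\le(1+\epsilon)\mathrm{OPT}$. It always makes at most*
$$2^{O(d^2)}\Big(\ln^dn+\frac1{\epsilon^2}\Big)\ln\frac D\delta$$
*queries.*

Compared with (1), the exponent $2d+2$ falls to $d$. The coefficient of $\epsilon^{-2}$ no longer depends on $n$ or $\epsilon$. Both remaining terms are necessary.

**Theorem 1.4 (Lower bound).** *Suppose $w\ge(20D)^4$, $\delta\le1/16$ and $\epsilon^{-2}\ln(D/\delta)\le n^{1/4}/50$. Suppose an algorithm makes at most $q$ queries and, for every labeling, returns with probability at least $1-\delta$ a function $X\to\{0,1\}$ of error at most $(1+\epsilon)\mathrm{OPT}$. Then*
$$q\ge2^{-O(d\ln2d)}\Big(\ln^dn\,\ln\frac1\delta+\frac1{\epsilon^2}\ln\frac D\delta\Big).$$

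In brief, the contributions are:

- The optimal dependence on $n$, $\epsilon$ and $\delta$ together, for every fixed depth and dimension.
- A localization theorem for optimal trees, with a size bound independent of the dimension.
- A lower bound showing that the exponent of $\ln n$ must grow with the depth.
- The exact order $\ln^{d-1}n$ of the disagreement coefficient, for fixed depth and dimension.

We do not optimize the dependence on $d$. Theorem 1.3 improves (1) for all $d\le c\ln\ln n$, where $c>0$ is an absolute constant. This includes every depth for which (1) is polylogarithmic. We count queries only and make no claim about running time.

## 2 Related Works

**Disagreement-based active learning.** This line of work includes Balcan et al. (2006), Hanneke (2007) and Dasgupta et al. (2007), and is surveyed by Hanneke (2014). If OPT is known, it gives a multiplicative guarantee with about $\theta V(\epsilon^{-2}+\ln n)\ln\theta$ labels, where $V$ is the VC dimension. The factor $\theta$ multiplies $\epsilon^{-2}$, so Theorem 1.1 alone does not yield Theorem 1.3.

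**Multiplicative guarantees.** Ailon et al. (2014) obtain a $(1+\epsilon)$-approximation in any class with about $\theta V\epsilon^{-2}\ln^2n\,\ln\theta$ labels. Our proposal step uses their idea of estimating errors relative to a pivot hypothesis. Tao (2025) studies monotone classifiers, and his bound for thresholds on a line is $O(\epsilon^{-2}\ln^2n)$. For that case Soltani Moakhar et al. obtain $O(\ln n\ln\frac{\ln n}\delta+\epsilon^{-2}\ln\frac1{\epsilon\delta})$. For stumps of either orientation, Theorem 1.3 gives $O((\ln n+\epsilon^{-2})\ln\frac1\delta)$.

**Removing $\theta$ from the leading term.** The closest general result is that of Hanneke (2025). For optimal error rate $\nu$ and additive excess $\xi$, he uses
$$O\big(\tfrac{\nu^2}{\xi^2}(V+\ln\tfrac1\delta)\big)+\tilde O\big(V\min\{\mathfrak s,1/\xi\}\big)$$
labels, where $\mathfrak s$ is the star number. The idea of isolating a noisy region of mass $O(\nu)$ and spending the expensive samples there is his. His output need not lie in the class, and setting $\xi=\epsilon\nu$ requires knowing $\nu$. For $H$ with $d\ge2$, the points of an anti-diagonal give $\mathfrak s\ge w$. To our knowledge, the version of his bound in terms of $\theta$ has a second term quadratic in $\theta$, with further logarithmic factors. Our localization uses the geometry of optimal trees, which lets us output a tree and reach the optimal rate.

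**Decision trees.** We take from Soltani Moakhar et al. the model, the decomposition of a disagreement set by pairs of leaves, and the harmonic count behind Theorem 1.1. Black et al. (2026) study the query complexity of learning axis-aligned partitions exactly.

**Lower bounds.** The $\epsilon^{-2}$ term in Theorem 1.4 follows the biased-coin method of Kääriäinen (2006) and Beygelzimer et al. (2009). The new part is the term $\ln^dn\,\ln(1/\delta)$.

## 3 Disagreement and Localization in Decision Trees

### 3.1 Formal Definitions

Write $g\triangle f=\{x:g(x)\ne f(x)\}$. For $f\in H$ and $r>0$, let
$$\mathrm{Ball}(f,r)=\{g\in H:|g\triangle f|\le r\},\qquad \mathrm{DIS}(f,r)=\bigcup_{g\in\mathrm{Ball}(f,r)}g\triangle f .$$
The disagreement coefficient is $\theta=\sup_{f,r}|\mathrm{DIS}(f,r)|/r$.

A *box* is a product $B=\prod_jB_j$ of nonempty intervals of $[w]$. Its *support* is $\{j:B_j\ne[w]\}$. For $S\subseteq[D]$, put $B_S=\prod_{j\in S}B_j$ and $\bar S=[D]\setminus S$. An empty product is a single point.

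Every test has the form $x_i\le t$, and we may assume $1\le t<w$. No coordinate repeats on a path, so the points reaching a node form a box whose sides are prefixes or suffixes of $[w]$. We identify each leaf with its box.

**Definition 3.1 (Pieces and gaps).** A *piece* of $h\triangle f$ is a nonempty intersection of a leaf of $h$ with an oppositely labeled leaf of $f$. The thresholds that $f$ uses on coordinate $j$ cut $[w]$ into at most $2^d$ intervals, called the *gaps* of $f$ on $j$.

There are at most $4^d$ pieces, and they partition $h\triangle f$. Each side of a leaf of $f$ is a union of gaps. Moving one coordinate of $x$ within a gap does not change $f(x)$.

**Definition 3.2 (Frames, anchored boxes and cells).** A *frame* of $f$ consists of a leaf $F$ of $f$, a set $S$ of $d$ coordinates, and a *ray* for each $j\in S$. A ray either starts at the first point of a gap in $F_j$ and runs upward to the end of $F_j$, or starts at the last point of such a gap and runs downward. Let $\mathrm{pos}_j(x)\in\{1,2,\dots\}$ be the position of $x_j$ along the ray, when $x_j$ lies on it.

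The *anchored boxes* and the *cells* of the frame are, respectively, the nonempty sets
$$\{x\in F:1\le\mathrm{pos}_j(x)\le p_j\ \ \forall j\in S\},\qquad Z_a=\{x\in F:\lceil\log_2\mathrm{pos}_j(x)\rceil=a_j\ \ \forall j\in S\}.$$
Here each $p_j$ is an integer no larger than the length of its ray. For $s>0$, the cell $Z_a$ is *$s$-minimal* if $a$ is coordinatewise minimal subject to $|Z_a|\ge s$.

The cells of one frame are disjoint. Cells and anchored boxes have support size at most $2d$. Every piece of $h\triangle f$ is an anchored box of $f$, because it arises from a leaf of $f$ by shortening at most $d$ sides to prefixes or suffixes.

We use the parameters
$$L=1+\lceil\log_2w\rceil,\qquad\Phi=2^{d^2+2d}\tbinom Dd,\qquad\beta=4^{d+1},\qquad\kappa=2^d(\beta+1),$$
$$\rho=(4\beta)^{-d-1},\qquad\gamma=\frac1{4\beta\log_2^d(16d\beta)},\qquad\tau=\frac1{2\cdot16^d}.$$
A tree has at most $\Phi$ frames, each with at most $L^d$ cells. Since $DL\le3\log_2n$,
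$$\Phi L^d\le2^{O(d^2)}\ln^dn.\tag{2}$$

Given $f$, let $N=f\triangle y$ be its set of errors. A box $Q$ is *dense* if $|Q\cap N|\ge|Q|/(2\beta)$.

### 3.2 Counting Pieces and Cells

Theorem 1.1 follows by counting the points that lie in a small piece. The next lemma lets us test anchored boxes by sampling only cells.

**Lemma 3.3.**

1. *A frame has at most $L^{d-1}$ cells that are $s$-minimal. Every anchored box of size at least $4^ds$ contains an $s$-minimal cell.*
2. *For every dense anchored box $Q$ there is a cell $Z$ with $|Z|\le|Q|$ and $|Z\cap Q\cap N|\ge\gamma|Q|$.*

### 3.3 Where an Optimal Tree Can Differ from a Given Tree

Not every piece of $h^*\triangle f$ is dense. An optimal tree may accept a loss on one piece in order to gain on another. We therefore attach to each dense box a region that contains the losses it can pay for.

For an interval $I$, let $I^+=\{t\in[w]:\mathrm{dist}(t,I)\le\kappa|I|\}$. For a box $B$, let $B^+=\prod_jB_j^+$. If $B$ has support size at most $2d$, then $|B^+_S|\le(2\kappa+1)^{2d}|B_S|$ for every $S$.

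**Definition 3.4 (Templates and shadows).** A *template* is a box obtained from a leaf of $f$ by replacing at most $d$ sides, each by a gap on the same coordinate. The *shadow* $\mathrm{Sh}(Q)$ of a box $Q$ is the set of $x$ for which some template $Y$ and some $S\subseteq[D]$ satisfy
$$x\in Y^+,\qquad x_S\in Q_S^+,\qquad|Q_{\bar S}|\ge\rho\,|Y_{\bar S}|.$$

Shadows depend on $f$ but not on the labels. They are small in total, and a few of them cover $h^*\triangle f$.

**Lemma 3.5.** *For any family $\mathcal M$ of anchored boxes of $f$,*
$$\Big|\bigcup_{Q\in\mathcal M}\mathrm{Sh}(Q)\Big|\le2^{O(d^2)}\Big|\bigcup_{Q\in\mathcal M}Q^+\Big|.$$

**Proposition 3.6.** *For every $f\in H$ there is a family $\mathcal Q$ of at most $(d+1)4^d$ dense anchored boxes of $f$ whose shadows cover $h^*\triangle f$.*

The proof follows a point of $h^*\triangle f$ from its leaf in $h^*$ up to the root. At each node we consider sliding the threshold to the end of a gap. This cannot lower the error of $h^*$. It follows that either there is a dense box next to the threshold, or the disagreement with $f$ extends over half of the gap. In the second case we continue upward.

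## 4 An Optimal Multiplicative-Error Active Learning Algorithm

Let $V=O(2^d(d+\ln D))$ be an upper bound on the VC dimension of $H$ (Appendix A). Put $\delta_0=\delta/9$ and $\Lambda=V+\ln(1/\delta_0)$. Let $C$ be a sufficiently large absolute constant. All samples are uniform and independent, with replacement.

### 4.1 A Constant-Factor Approximation

**Algorithm Intuition.** We maintain a tree $f$ and a radius $r$ that is meant to bound $|f\triangle h^*|$. Each trial proposes a better tree and then tests it. A bad proposal passes only if most samples in some cell are errors of $h^*$. The probability of this decays geometrically over the scales above OPT. We therefore avoid the factor $\ln\ln n$ that equal failure probabilities at all scales would cost. Once $r$ is comparable to OPT, later moves are too short to matter.

> **Algorithm 1 (Coarse approximation).** Set $f\equiv0$, $r=n$, $m=\lfloor2d\log_2w\rfloor+1$ and $k_1=2\lceil\log_2(\Phi/\delta_0)\rceil$. Repeat the following trial until $m$ proposals have been accepted or $2m$ have been made. Then return $f$.
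>
> 1. *Propose.* Let $R=\mathrm{DIS}(f,r)$. If $R=\emptyset$, let $g=f$. Otherwise query $t=\lceil C\Lambda|R|/(\tau^2r)\rceil$ samples from $R$. Let $\hat\nu(g)$ be $|R|/t$ times the number of samples in $g\triangle f$ that $f$ misclassifies. Choose $g\in\mathrm{Ball}(f,r)$ minimizing $|g\triangle f|-2\hat\nu(g)$.
> 2. *Test.* Query $k_1$ samples from each $\tau r$-minimal cell of each frame of $g$. Accept if $g$ misclassifies fewer than half of the samples in every such cell.
> 3. If $g$ is accepted, set $f\gets g$ and $r\gets r/2$.

**Proposition 4.1.** *Algorithm 1 makes $2^{O(d^2)}\ln^dn\,\ln(D/\delta)$ queries. With probability at least $1-6\delta_0$, its output satisfies $\mathrm{err}(f)\le(1+48/\tau)\mathrm{OPT}$.*

### 4.2 From a Constant Factor to $1+\epsilon$

**Algorithm Intuition.** Sampling every cell of $f$ reveals the dense boxes of Proposition 3.6. Their shadows contain $h^*\triangle f$. A maximal inequality and Lemma 3.5 show that the region we collect has size $2^{O(d^2)}\mathrm{OPT}$. On such a region, an additive guarantee becomes a multiplicative one.

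> **Algorithm 2 (Localization).** The input is $f\in H$. Set $k_2=\lceil C\gamma^{-1}\ln(\Phi/(\gamma\delta_0))\rceil$.
>
> 1. Query $k_2$ samples from each cell of each frame of $f$. *Flag* a cell if $f$ misclassifies at least $\gamma k_2/2$ of its samples.
> 2. Let $U$ be the union of the flagged cells. *Mark* every anchored box $Q$ with $|Q\cap U|\ge\gamma|Q|$.
> 3. Return the union $K$ of the shadows of the marked boxes.

Let $\Gamma=2^{O(d^2)}$ be the product of $1+48/\tau$ and the factor in the size bound of Theorem 1.2.

> **Algorithm 3 (Main algorithm).**
>
> 1. Obtain $f$ from Algorithm 1 and then $K$ from Algorithm 2. If $K=\emptyset$, return $f$.
> 2. Query $\lceil C\Gamma^2\Lambda/\epsilon^2\rceil$ samples from $K$.
> 3. Among the trees $h\in H$ with $h\triangle f\subseteq K$, return one with the fewest errors on these samples.

### 4.3 Lower Bound

On the all-zero labeling, a learner must output the zero function. We construct about $\ln^dn$ boxes at one corner of the grid. Each has a core holding 90% of its points, and the cores are disjoint. If most labels in any one core are changed to 1, the zero function is no longer a 2-approximation. Ruling this out takes $\Omega(\ln(1/\delta))$ queries per core.

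## 5 Conclusion

For fixed depth and dimension, the label complexity of $(1+\epsilon)$-approximate decision tree learning on a large grid is $\Theta((\ln^dn+\epsilon^{-2})\ln(1/\delta))$. Requiring the output to be a tree costs only a constant factor. Two questions remain open: the correct dependence on $d$, and whether the factor $\ln D$ is needed in the first term.

## Appendix Outline

Appendix A states the standard tools and derives a maximal inequality. Appendix B proves Theorem 1.1 and the results of Section 3. Appendix C analyzes the algorithms. Appendix D proves the lower bound.

## A Error Bounds and a Maximal Inequality

Besides the Chernoff, Bernstein and Hoeffding inequalities, we use three facts.

**Fact A.1 (Uniform convergence; Talagrand, 1994).** Let $\mathcal A$ be a set family of VC dimension at most $V$, and draw $M$ independent points from a distribution $\pi$. With probability at least $1-\eta$, every $A\in\mathcal A$ contains $M\pi(A)\pm O\big(\sqrt{M(V+\ln(2/\eta))}\big)$ of the points.

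On any $s$ points, $H$ realizes at most $(2D(s+1))^{2^d}$ labelings. Hence its VC dimension is $O(2^d(d+\ln D))$. For any fixed function $f$, the family $\{g\triangle f:g\in H\}$ has the same VC dimension.

**Fact A.2 (Hardy and Littlewood, 1930).** For $\phi:[w]\to\mathbb R$, let $\mathsf M\phi(t)$ be the largest average of $|\phi|$ over an interval containing $t$. Then $\|\mathsf M\phi\|_2\le C_0\|\phi\|_2$ for an absolute constant $C_0\ge1$.

**Fact A.3 (Efron–Stein decomposition; O'Donnell, 2014, §8.3).** Every $\phi:[w]^D\to\mathbb R$ is an orthogonal sum $\sum_{T\subseteq[D]}\phi_T$. Each $\phi_T$ depends only on $x_T$ and has mean zero in every coordinate of $T$.

The next lemma iterates the one-dimensional maximal operator, as in Jessen et al. (1935). Fact A.3 removes the dependence on $D$.

**Lemma A.4.** *Let $A\subseteq X$ and $\alpha>0$. The union of all boxes $B$ with support size at most $2d$ and $|A\cap B|\ge\alpha|B|$ has at most $2^{O(d)}\alpha^{-2}|A|$ points.*

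*Proof.* Decompose $\mathbf 1_A=\sum_T\phi_T$. Let $\mathsf M_T$ apply $\mathsf M$ successively in the coordinates of $T$, with $\mathsf M_\emptyset\phi=|\phi|$.

Let $x$ lie in such a box $B$. The average of $\phi_T$ over $B$ is zero unless $T$ is contained in the support of $B$. In that case its absolute value is at most $\mathsf M_T\phi_T(x)$. There are at most $4^d$ such sets $T$, so Cauchy–Schwarz gives
$$\alpha^2\le4^d\sum_{|T|\le2d}(\mathsf M_T\phi_T(x))^2 .$$
The sum of the right side over all $x\in X$ is at most $4^dC_0^{4d}\sum_T\|\phi_T\|_2^2=4^dC_0^{4d}|A|$. ∎

## B Proofs of the Structural Results

### B.1 Proof of Theorem 1.1

Let $x\in\mathrm{DIS}(f,r)$. Then $x$ lies in a piece $P$ of some $g\triangle f$, with $|P|\le r$. There are a leaf $F$ of $f$ and a set $S$ of $d$ coordinates such that $P_{\bar S}=F_{\bar S}$, and $P_j$ is a prefix or suffix of $F_j$ for each $j\in S$. Let $u_j$ be the position of $x_j$ counted from the corresponding end of $F_j$. Then $\prod_{j\in S}u_j\le r/|F_{\bar S}|$.

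The number of $u\in[w]^d$ with product at most $s$ is at most
$$\sum_{u_2,\dots,u_d\in[w]}\frac s{u_2\cdots u_d}\le s(1+\ln w)^{d-1}.$$
Each $u$ corresponds to at most $|F_{\bar S}|$ points. So each choice of $F$, $S$ and the ends accounts for at most $r(1+\ln w)^{d-1}$ points. There are at most $2^d\binom Dd2^d$ choices. ∎

### B.2 Proof of Lemma 3.3

Let $Q$ be an anchored box with parameters $(p_j)_{j\in S}$.

*Part 1.* Two distinct minimal indices cannot agree in their first $d-1$ entries, which gives the count.

Put $a_j=\lfloor\log_2p_j\rfloor$. Then $Q$ contains every cell with index at most $a$. For $j\in S$, side $j$ of $Z_a$ has length at least $p_j/4$. Hence $|Z_a|\ge4^{-d}|Q|\ge s$, and some index below or equal to $a$ is $s$-minimal.

*Part 2.* Discard the points of $Q$ that have $\mathrm{pos}_j(x)\le p_j/(4d\beta)$ for some $j\in S$. This removes at most $|Q|/(4\beta)$ points, so at least $|Q|/(4\beta)$ points of $Q\cap N$ remain.

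These lie in cells with $p_j/(4d\beta)<2^{a_j}<2p_j$ for all $j\in S$. There are at most $\log_2^d(16d\beta)$ such cells, so one of them contains at least $\gamma|Q|$ points of $Q\cap N$. Its side $j\in S$ has length at most $\max(1,2^{a_j-1})\le p_j$. Its size is therefore at most $|Q|$. ∎

### B.3 Proof of Lemma 3.5

The tree $f$ has fewer than $2^d$ thresholds. So, over all coordinates, it has fewer than $2^{d+1}$ gaps other than $[w]$. Hence there are at most $2^{d^2+2d}$ templates. Each has support size at most $2d$.

Let $E=\bigcup_{Q\in\mathcal M}Q^+$. For $\sigma\subseteq[D]$ and a template $Y$, define
$$K(\sigma,Y)=\Big\{x:\ x_{\bar\sigma}\in Y^+_{\bar\sigma}\ \text{ and }\ |\{z\in E:z_\sigma=x_\sigma\}|\ge\rho|Y_{\bar\sigma}|\Big\}.$$
At most $|E|/(\rho|Y_{\bar\sigma}|)$ values of $x_\sigma$ satisfy the second condition. Therefore
$$|K(\sigma,Y)|\le(2\kappa+1)^{2d}|E|/\rho .$$

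Let $Q\in\mathcal M$, and let $x\in\mathrm{Sh}(Q)$ be witnessed by $Y$ and $S$. Suppose $\sigma$ agrees with $S$ on the supports of $Q$ and $Y$. Outside these supports $Q_j=Y_j=[w]$. Hence $x_\sigma\in Q^+_\sigma$, and
$$|Q_{\bar\sigma}|/|Y_{\bar\sigma}|=|Q_{\bar S}|/|Y_{\bar S}|\ge\rho .$$
Since $\{x_\sigma\}\times Q_{\bar\sigma}\subseteq E$, we get $x\in K(\sigma,Y)$.

A uniformly random $\sigma$ agrees with $S$ on the two supports with probability at least $2^{-4d}$. Consequently
$$\Big|\bigcup_{Q\in\mathcal M}\mathrm{Sh}(Q)\Big|\le2^{4d}\,\mathbb E_\sigma\sum_Y|K(\sigma,Y)|\le2^{O(d^2)}|E|.\qquad∎$$

### B.4 Proof of Proposition 3.6

Write $h=h^*$. All pieces are pieces of $h\triangle f$. A piece is *below* a node $v$ of $h$ if its leaf of $h$ belongs to the subtree rooted at $v$. Let $S_v$ be the set of coordinates tested at the proper ancestors of $v$.

Let $\mathcal Q$ consist of the dense boxes among the following:

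- the pieces;
- the nonempty sets $\{z\in R:z_i\in G\}$, where $R$ is a piece below an internal node that tests coordinate $i$, and the threshold of that node splits the gap $G$.

A threshold splits at most one gap, so $|\mathcal Q|\le(d+1)4^d$. In a box of the second kind, side $i$ is a prefix or suffix of $G$. So all these boxes are anchored.

Fix $x\in h\triangle f$, and suppose that $x$ lies in the shadow of no member of $\mathcal Q$.

**Claim.** *Let $v$ be the node $\ell$ steps above the leaf of $h$ containing $x$. There are a piece $P$ below $v$ and a template $Y$, formed with at most $\ell$ replacements, such that:*

- **(a)** $x\in Y^+$;
- **(b)** $\mathrm{dist}(x_j,P_j)\le\beta|P_j|$ *for all* $j\in S_v$;
- **(c)** $|P_{\bar S_v}|\ge(4\beta)^{-\ell}|Y_{\bar S_v}|$.

The claim gives a contradiction. At the root it yields $x\in Y^+$ and $|P|\ge(4\beta)^{-d}|Y|$. Since $\mathrm{err}(h)\le\mathrm{err}(f)$, at least half of $h\triangle f$ lies in $N$. So some piece $Q$ has $|Q\cap N|\ge|h\triangle f|/\beta$. This piece is dense, and $|Q|\ge|P|/\beta\ge\rho|Y|$. Thus $x\in\mathrm{Sh}(Q)$, with $S=\emptyset$.

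We prove the claim by induction on $\ell$. For $\ell=0$, let $P$ be the piece containing $x$, and let $Y$ be the leaf of $f$ containing $x$.

**Setup for the inductive step.** Suppose $P$ and $Y$ satisfy the claim at a node $u$ that is $\ell$ steps above the leaf. Let $v$ be its parent and $u'$ its sibling. Let $i$ be the coordinate tested at $v$, and put $T=\bar S_u$.

Order the coordinates as $S_v,\{i\},T$. The box of $u$ is then $A\times J\times[w]^T$, and the box of $u'$ is $A\times([w]\setminus J)\times[w]^T$. No coordinate repeats on a path, so the subtrees at $u$ and $u'$ compute functions $h_u$ and $h_{u'}$ of the coordinates in $T$ alone. Put
$$\Sigma=\{z\in[w]^T:h_u(z)\ne h_{u'}(z)\}.$$

The side $P_i$ is the intersection of $J$ with a union of at most $2^d$ gaps. Choose one of these gaps, $G$, so that $I=J\cap G$ has $|I|\ge2^{-d}|P_i|$. By (b) at $u$,
$$\mathrm{dist}(x_i,I)\le(\beta+1)|P_i|\le\kappa|I|.$$
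Thus $x_i\in I^+\subseteq G^+$. Replace side $i$ of $Y$ by $G$. This preserves (a) and leaves $Y_T$ unchanged. It now suffices to find a piece $P'$ below $v$ such that
$$P'\text{ satisfies (b) on }S_v,\qquad|P'_i|\ge|G|/2,\qquad|P'_T|\ge|P_T|/(2\beta).\tag{3}$$

If $|I|\ge|G|/2$, take $P'=P$. From now on assume that $I'=G\setminus J$ has more than $|G|/2$ points. In particular, the threshold at $v$ splits $G$.

The sides of leaves of $f$ are unions of gaps. So if side $i$ of a piece below $u$ meets $I$, it contains $I$. The same holds for $u'$ and $I'$.

**Crossing the threshold.** We use the following observation twice.

(∗) *Let $R$ be a piece below $u$ with $I\subseteq R_i$ and $|R_T|>2|\Sigma|$. Then some piece $P'$ below $u'$ has $P'_{S_v}=R_{S_v}$, $I'\subseteq P'_i$ and $|P'_T|\ge2^{-d-1}|R_T|$.*

To see this, let $F$ be the leaf of $f$ containing $R$, so that $G\subseteq F_i$. On $R_T\setminus\Sigma$, the function $h_{u'}$ equals $h_u$ and hence differs from the label of $F$. Some leaf $E$ below $u'$ receives at least a $2^{-d}$ fraction of $R_T\setminus\Sigma$. Then $P'=E\cap F$ is a piece with the stated properties.

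If $|P_T|>2|\Sigma|$, then (∗) with $R=P$ gives (3). So assume $|\Sigma|\ge|P_T|/2$, and define
$$W=A\times I\times\Sigma,\qquad W'=A\times I'\times\Sigma .$$

**Case 1: $h=f$ on at least a quarter of $W$.** Moving coordinate $i$ of a point of $W$ from $I$ to $I'$ flips $h$ and preserves $f$. So $h\ne f$ on at least a quarter of $W'$. Hence some piece $P'$ below $u'$ satisfies
$$\frac1\beta\le\frac{|P'\cap W'|}{|W'|}=\prod_{j\in S_v}\frac{|P'_j|}{|A_j|}\cdot\frac{|P'_i\cap I'|}{|I'|}\cdot\frac{|P'_T\cap\Sigma|}{|\Sigma|}.\tag{4}$$
Every factor is at most 1, so every factor is at least $1/\beta$. For $j\in S_v$, both $x_j$ and $P'_j$ lie in $A_j$, and $|A_j|\le\beta|P'_j|$. This gives (b). Also $I'\subseteq P'_i$, and $|P'_T|\ge|\Sigma|/\beta\ge|P_T|/(2\beta)$. So (3) holds.

**Case 2: $h=f$ on less than a quarter of $W$.** Slide the threshold at $v$ so that $I$ is sent to $u'$. If $I=J$, this amounts to replacing $v$ by $u'$. The new tree lies in $H$ and differs from $h$ exactly on $W$. Since $h$ is optimal, $h=y$ on at least half of $W$. Therefore $h=y\ne f$ on at least a quarter of $W$. So some piece $R$ below $u$ has
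$$|R\cap W\cap N|\ge|W|/\beta .$$
Factoring as in (4) shows that $R$ satisfies (b) on $S_v$, that $I\subseteq R_i$, and that $|R_T|\ge|P_T|/(2\beta)$.

Suppose $|R_T|\le2|\Sigma|$, and consider
$$Q=\{z\in R:z_i\in G\}=R_{S_v}\times I\times R_T .$$
This box contains $R\cap W$ and has at most $2|W|$ points. So it is dense and belongs to $\mathcal Q$. We have $x_{S_u}\in Q^+_{S_u}$, because $\beta\le\kappa$ and $x_i\in I^+$. Moreover $|Q_T|\ge|P_T|/(2\beta)\ge\rho|Y_T|$, by (c) at $u$. Hence $x\in\mathrm{Sh}(Q)$, contrary to our assumption.

Therefore $|R_T|>2|\Sigma|\ge|P_T|$, and (∗) applied to $R$ gives (3). This completes the induction. ∎

## C Correctness and Label Complexity Proofs

### C.1 Proof of Proposition 4.1

The first two lemmas concern a single trial, conditioned on everything before the step in question.

**Lemma C.1 (Proposal).** *If $|f\triangle h^*|\le r$ and $\mathrm{OPT}\le r$, then $\mathrm{err}(g)\le\mathrm{OPT}+\tau r/16$ with probability at least $1-\delta_0$.*

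*Proof.* If $R=\emptyset$, then $g=f=h^*$ as functions. Otherwise, note that $|N|\le2r$, and that every $g$ satisfies
$$\mathrm{err}(g)-\mathrm{err}(f)=|g\triangle f|-2|N\cap(g\triangle f)|.\tag{5}$$

Let $p=t/|R|$, so that $pr\ge C\Lambda/\tau^2$. The number $M$ of samples in $N$ is binomial with mean $\mu=p|N\cap R|\le2pr$. By Bernstein's inequality, with probability at least $1-\delta_0/2$ we have $|M-\mu|=O(\sqrt{pr\Lambda})$, and hence $M=O(pr)$.

Given $M$, these samples are independent and uniform on $N\cap R$. (If this set is empty, all estimates are exact.) Apply Fact A.1 with $\eta=\delta_0/2$. For all $g\in\mathrm{Ball}(f,r)$,
$$\big|\hat\nu(g)-|N\cap(g\triangle f)|\big|\le\frac{O(\sqrt{M\Lambda})+|M-\mu|}p=O\big(\sqrt{r\Lambda/p}\big)\le\frac{\tau r}{64},$$
when $C$ is large enough. So the objective is uniformly within $\tau r/32$ of (5). The lemma follows because $h^*\in\mathrm{Ball}(f,r)$. ∎

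**Lemma C.2 (Test).**

1. *If $\mathrm{err}(g)\le\tau r/8$, then $g$ is rejected with probability at most $\delta_0$.*
2. *If $|g\triangle h^*|>r/2$, then $g$ is accepted with probability at most $b_r=\big(4\,\mathrm{OPT}/(\tau r)\big)^{k_1/2}$.*

*Proof.* We use the bound $\Pr[\mathrm{Bin}(k,\nu)\ge k/2]\le(4\nu)^{k/2}$.

For part 1, let $\nu_Z$ be the error rate of $g$ on a tested cell $Z$. The tested cells of one frame are disjoint and have size at least $\tau r$. So their rates sum to at most $1/8$. The rejection probability is at most
$$\sum_Z(4\nu_Z)^{k_1/2}\le2^{1-k_1/2}\sum_Z4\nu_Z\le\Phi\,2^{-k_1/2}\le\delta_0 .$$

For part 2, some piece of $h^*\triangle g$ has size at least $r/(2\cdot4^d)=4^d\tau r$. By Lemma 3.3 it contains a tested cell $Z$. Every point of $Z$ on which $g$ is correct is an error of $h^*$. Such points form a fraction at most $\mathrm{OPT}/(\tau r)$ of $Z$. Acceptance requires more than half of the samples from $Z$ to be such points. ∎

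**Correctness.** Call $r$ *large* if $r\ge16\,\mathrm{OPT}/\tau$. A *blunder* is the acceptance, at a large radius $r$, of a tree with $|g\triangle h^*|>r/2$. A trial is *live* if its radius is large and no blunder has occurred earlier.

At the start of a live trial, $|f\triangle h^*|\le r$. By Lemmas C.1 and C.2, a live trial ends in rejection with conditional probability at most $2\delta_0\le1/2$. This has two consequences.

First, the expected number of live trials at any one radius is at most 2. The possible radii form a geometric sequence with ratio 2. So a blunder occurs with probability at most
$$2\sum_{r\text{ large}}b_r\le4\cdot4^{-k_1/2}\le2\delta_0 .$$

Second, the expected number of live rejections is at most $4m\delta_0$. By Markov's inequality, there are more than $m$ of them with probability at most $4\delta_0$.

Assume that neither bad event occurs. If all trials are live, then $m$ proposals are accepted, and the output satisfies $|f\triangle h^*|\le n2^{-m}<n/w^{2d}$. Every piece has at least $n/w^{2d}$ points, so $f=h^*$ as functions.

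Otherwise, the first trial that is not live has a radius $r_0<16\,\mathrm{OPT}/\tau$, and it starts with $|f\triangle h^*|\le r_0$. From then on, $f$ changes on at most $r_0+r_0/2+\dots\le2r_0$ points. Thus the output has error at most $\mathrm{OPT}+3r_0\le(1+48/\tau)\mathrm{OPT}$.

**Label complexity.** There are at most $2m\le4dL$ trials. Each uses at most $1+C\Lambda\theta/\tau^2+\Phi L^{d-1}k_1$ queries. Theorem 1.1 gives $\theta\le\Phi L^{d-1}$. Both $\Lambda$ and $k_1$ are at most $2^{O(d)}\ln(D/\delta)$. The bound follows from (2). ∎

### C.2 Proof of Theorem 1.2

Algorithm 2 makes at most $\Phi L^dk_2$ queries, which is within the stated bound by (2). We show that it fails with probability at most $2\delta_0$.

**Containment.** Take the family $\mathcal Q$ of Proposition 3.6, which does not depend on the samples of Algorithm 2. For each $Q\in\mathcal Q$, Lemma 3.3 gives a cell $Z$ with $|Z\cap N|\ge\gamma|Z|$ and $|Z\cap Q|\ge\gamma|Q|$. By the Chernoff bound, $Z$ is flagged except with probability $e^{-\gamma k_2/8}$. If $Z$ is flagged, then $Q$ is marked. Hence $h^*\triangle f\subseteq K$, except with probability $(d+1)4^de^{-\gamma k_2/8}\le\delta_0$.

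**Size.** If $N=\emptyset$, nothing is flagged and $K=\emptyset$. Otherwise put $\nu_Z=|Z\cap N|/|Z|$. By Lemma A.4, the cells with $\nu_Z\ge\gamma/(4e)$ cover at most $2^{O(d)}\gamma^{-2}|N|$ points.

Put $s=\gamma k_2/2\ge1$. By the Chernoff bound, any other cell is flagged with probability at most
$$(2e\nu_Z/\gamma)^s\le(4e/\gamma)\,2^{-s}\,\nu_Z .$$
Cells of one frame are disjoint, so $\sum_Z\nu_Z|Z|\le\Phi|N|$. The expected total size of these other flagged cells is therefore at most $(4e/\gamma)2^{-s}\Phi|N|\le\delta_0|N|$. By Markov's inequality, their total size is at most $|N|$, except with probability $\delta_0$. In that case $|U|\le2^{O(d^2)}|N|$.

Every marked box satisfies $|Q^+\cap U|\ge\gamma(2\kappa+1)^{-2d}|Q^+|$. By Lemma A.4, the union of these boxes $Q^+$ has size at most $2^{O(d^2)}|U|$. Lemma 3.5 now gives $|K|\le2^{O(d^2)}|N|=2^{O(d^2)}\mathrm{err}(f)$. ∎

### C.3 Proof of Theorem 1.3

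By Sections C.1 and C.2, with probability at least $1-8\delta_0$ we have $h^*\triangle f\subseteq K$ and $|K|\le\Gamma\cdot\mathrm{OPT}$. If $K=\emptyset$, then $f$ is optimal.

Otherwise apply Fact A.1. With probability at least $1-\delta_0$, the final sample estimates the error rate on $K$ of every tree to within $\epsilon/(2\Gamma)$. All candidates agree outside $K$, and $h^*$ is a candidate. So the output satisfies
$$\mathrm{err}(h)\le\mathrm{OPT}+\epsilon|K|/\Gamma\le(1+\epsilon)\mathrm{OPT}.$$

The total failure probability is at most $9\delta_0=\delta$. Algorithms 1 and 2 use $2^{O(d^2)}\ln^dn\,\ln(D/\delta)$ queries. The final sample has size $2^{O(d^2)}\epsilon^{-2}\ln(D/\delta)$. ∎

## D Lower Bound on Label Complexity

We prove Theorem 1.4 by bounding $q$ from below by each of its two terms.

### D.1 The Term $\ln^dn\,\ln(1/\delta)$

Let $b=20d$ and $\mathcal I=\{a\in\mathbb Z:w^{1/4}\le b^a\le w^{1/2}\}$. Since $w\ge b^4$, we have $|\mathcal I|\ge\frac18\log_bw$. For each set $S$ of $d$ coordinates and each $a\in\mathcal I^S$, define a box and its core:
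$$B=\{x:x_j\le b^{a_j}\ \forall j\in S\},\qquad Z=\{x\in B:x_j>b^{a_j-1}\ \forall j\in S,\ \ x_j>\sqrt w\ \forall j\notin S\}.$$
Then $\mathbf 1_B\in H$ and $|B|\ge n^{1/4}$. Also
$$|Z|\ge(1-d/b-D/\sqrt w)|B|\ge0.9|B|.$$
Any point of a core determines $S$ and $a$, so the cores are disjoint. Their number is
$$M=\binom Dd|\mathcal I|^d\ge\Big(\frac{\ln n}{8d\ln(20d)}\Big)^d.$$

Run the algorithm on the all-zero labeling. Here $\mathrm{OPT}=0$, so it outputs the zero function with probability at least $1-\delta$. Some core $Z$ receives at most $q/M$ queries in expectation. So with probability at least $1/2-\delta\ge1/4$, the algorithm outputs zero and queries at most $2q/M$ points of $Z$.

Now label each point of $Z$ with 1 independently with probability $0.9$, and label all other points 0. Use the same internal randomness. The run is unchanged if all the points of $Z$ queried in the first run receive label 0. Hence
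$$\Pr[\text{the output is zero}]\ge\tfrac14\,10^{-2q/M}.$$

By Hoeffding's inequality, more than $0.7|B|$ points receive label 1, except with probability $e^{-|B|/50}\le\delta$. When this happens, the zero function has error above $0.7|B|$, while $\mathrm{OPT}\le\mathrm{err}(\mathbf 1_B)<0.3|B|$. Zero is then an incorrect output, since $\epsilon\le1$.

So the output is zero with probability at most $2\delta$. Using $\delta\le1/16$, we conclude that
$$q\ge\frac M2\log_{10}\frac1{8\delta}\ge2^{-O(d\ln2d)}\ln^dn\,\ln\frac1\delta .$$

### D.2 The Term $\epsilon^{-2}\ln(D/\delta)$

If $\epsilon>1/32$, this term is $O(\ln n\,\ln(1/\delta))$, and Section D.1 covers it. The hypotheses give $\epsilon\ge n^{-1/8}$, so the bound also holds if $q>\epsilon n/3$. Assume therefore that $\epsilon\le1/32$ and $q\le\epsilon n/3$.

Let $g_0\equiv0$, and let $g_j(x)=\mathbf 1[x_j\le w/2]$ for $j\in[D]$. Any two of these trees differ on at least $n/3$ points. Under the law $\mathbb P_j$, let each label independently equal $g_j(x)$ with probability $\frac12+8\epsilon$. Let $g$ be the output of the algorithm, and let $E_j$ be the event $|g\triangle g_j|<n/6$. These events are disjoint.

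Under $\mathbb P_j$, condition on the internal randomness and the observed labels, and suppose that $E_j$ fails. The difference $\mathrm{err}(g)-\mathrm{err}(g_j)$ is a sum of signs over $g\triangle g_j$. The signs at unqueried points are independent, with mean $16\epsilon$. So the sum has conditional mean at least
$$16\epsilon(n/6-q)-q\ge2\epsilon n .$$
A correct output requires the sum to be at most $\epsilon\,\mathrm{OPT}\le\epsilon n$. By Hoeffding's inequality, this has conditional probability at most $e^{-\epsilon^2n/2}\le\delta$. It follows that $\mathbb P_j(E_j)\ge1-2\delta$ for every $j$. In particular, some $j\ge1$ has $\mathbb P_0(E_j)\le2\delta/D$.

Each newly queried label contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence between the transcripts under $\mathbb P_j$ and $\mathbb P_0$. The chain rule and the data-processing inequality give
$$O(q\epsilon^2)\ge(1-2\delta)\ln\frac D{2\delta}-\ln2\ge0.4\ln\frac D\delta ,$$
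where the last step uses $\delta\le1/16$. Thus $q=\Omega(\epsilon^{-2}\ln(D/\delta))$. Together with Section D.1, this proves Theorem 1.4. ∎
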